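# Generic Linear Convergence of Quartic First-Order Methods for Low-Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of Bregman gradient methods on factorized low-rank problems. Dragomir, d'Aspremont and Bolte proved that their Dyn-NoLips scheme converges to a critical point, with no rate, when the objective is coercive and semialgebraic. We show that for almost all data, every run that does not escape to infinity converges linearly, and that bounded runs reach an $\varepsilon$-critical point in $O(\log(1/\varepsilon))$ iterations. The rank, the measurement operator and the starting point are arbitrary. The loss need not be convex or semialgebraic, and the penalty is piecewise quadratic.

The result follows from a generic error bound for quadratic maps, which fails for cubic maps. It applies to symmetric nonnegative matrix factorization and to Euclidean distance matrix completion on any graph.

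## 1 Introduction

We are interested in minimizing $F(XX^T)+g(X)$ over $X\in\mathbb R^{n\times r}$, where $F$ is a smooth loss and $g$ is a simple penalty. This Burer–Monteiro formulation [2] covers matrix completion, phase retrieval, distance geometry and nonnegative factorization. Its smooth part typically grows like a quartic, so its gradient is not globally Lipschitz.

Dragomir, d'Aspremont and Bolte [1] handled this growth with quartic kernels, within the framework of relative smoothness [3, 4]. Their convergence theorem [1, Th. 3.1] concerns Dyn-NoLips, a Bregman proximal gradient method with adaptive step sizes. If $g$ is convex and the objective is coercive and semialgebraic, the iterates converge to a critical point. No rate is given. The standard descent argument [4] yields an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations.

**Known rates.** The speed of a descent method is governed by the Kurdyka–Łojasiewicz (KL) exponent at its limit, and the exponent $1/2$ gives a linear rate [5, 6]. For general polynomials, the available bounds on the exponent tend to $1$ exponentially fast with the dimension [7].

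Linear rates for factorized problems are known near a global minimizer under restricted strong convexity, either at the exact rank [8] or with a preconditioner [9]. Exponents have also been computed for particular parametrizations, using strict complementarity, constant rank or symmetry [10, 11]. Growth conditions for overparameterized semidefinite programs are studied in [12]. All these results require information on the point that is reached. A run of Dyn-NoLips may instead end at a spurious critical point that is not isolated, is rank deficient, or violates strict complementarity.

**Generic problems.** Degeneracy disappears from semialgebraic problems when a generic linear function *of the variable* is added [13]. Here that means adding $\langle V,X\rangle$, which breaks the rotation invariance of $F(XX^T)$ and is not a change of the data. A change of the data adds a term $\langle B,XX^T\rangle$ instead.

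For generic data, the squared distance to an algebraic variety has finitely many critical points on its smooth locus [14]. That statement concerns the image of the factorization. It does not control the degeneracy created by the factorization itself, which is what slows down the algorithm.

**Contributions.** We prove that, for almost all data, the factorized objective has KL exponent $1/2$ at every point (Theorem 2.1). For such data, the convergence theorem of [1] improves as follows, with no change to the algorithm (Theorem 3.1).

- The iterates converge linearly, and the complexity drops from $O(\varepsilon^{-2})$ to $O(\log(1/\varepsilon))$.
- Semialgebraicity is not needed. The loss only has to have a locally Lipschitz gradient.
- Coercivity is replaced by the existence of one cluster point.

We ask that $g$ be piecewise quadratic, which holds for all the penalties mentioned in [1]. Nonconvex ones such as $\ell_0$ are covered under a slightly stricter step size test. We also show that, for the same data, the second-order necessary condition is sufficient for local optimality. To our knowledge, these conclusions are new even for nonnegative matrix factorization.

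The constants depend on the instance and are not explicit, and nothing is claimed on a null set of data. Proposition 3.1 shows that this null set cannot be removed, and that the result fails for cubic parametrizations and for general convex penalties.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $D\Phi$ for the Jacobian of a map $\Phi$. A map is *quadratic* if its components are polynomials of degree at most two. "Null" and "almost every" refer to the Lebesgue measure.

A matrix $W$ is a *Fréchet subgradient* of $\Psi$ at $X\in\operatorname{dom}\Psi$ if $\Psi(X+U)\ge\Psi(X)+\langle W,U\rangle+o(\|U\|)$. The set $\partial\Psi(X)$ consists of the limits of Fréchet subgradients at points $X_j\to X$ with $\Psi(X_j)\to\Psi(X)$. The point $X$ is *critical* if $0\in\partial\Psi(X)$, and *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial\Psi(X))\le\varepsilon$.

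## 2 Generic Geometry of Low-Rank Minimization

### 2.1 Problem Setup

Given a data vector $b\in\mathbb R^m$, consider the problem

$$
\min\ \Psi(X):=f(X)+g(X),\qquad f(X):=\ell(\Phi(X))-\langle b,\Phi(X)\rangle \tag{P}
$$

in the variable $X\in\mathbb R^{n\times r}$. The following conditions are in force in the whole paper.

**Assumption 2.1.**

(a) $\Phi:\mathbb R^{n\times r}\to\mathbb R^m$ is quadratic.

(b) $\ell:\mathbb R^m\to\mathbb R$ is differentiable, with a locally Lipschitz gradient.

(c) $g:\mathbb R^{n\times r}\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and *piecewise quadratic*. This means that $\operatorname{dom}g$ is a finite union of *pieces*, each defined by finitely many affine equations and strict affine inequalities, and that $g$ agrees with a quadratic function on each piece.

Two choices are of particular interest.

- With $\Phi(X)=XX^T$, valued in the symmetric matrices, and $\ell=F$, we get $f(X)=F(XX^T)-\langle B,XX^T\rangle$. This is the problem of [1], with the linear part of the loss regarded as data.
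- With $\Phi(X)=\mathcal A(XX^T)$ for a linear map $\mathcal A$, and $\ell=\frac12\|\cdot\|^2$, we get $f(X)=\frac12\|\mathcal A(XX^T)-b\|^2$ up to a constant. Here $b$ is the vector of observations. The operator $\mathcal A$ is fixed and need not be generic.

Condition (c) allows polyhedral constraints, the $\ell_1$ norm, the $\ell_0$ pseudonorm, ridge penalties, and their sums.

### 2.2 Critical Points and the Lagrange System

On the affine hull of a piece, the penalty is given by a single quadratic function. We therefore begin with two quadratic maps $\Phi:\mathbb R^d\to\mathbb R^m$ and $q:\mathbb R^d\to\mathbb R$. For $z=(x,\omega)\in\mathbb R^d\times\mathbb R^m$, set

$$
G(z)=\nabla q(x)+D\Phi(x)^T\omega,\qquad \pi(z)=(\Phi(x),\omega).
$$

The gradient of $\psi=\ell\circ\Phi-\langle b,\Phi\rangle+q$ is then

$$
\nabla\psi(x)=G\big(x,\ \nabla\ell(\Phi(x))-b\big). \tag{1}
$$

Since $\Phi$ and $q$ are quadratic, $G(x,\omega)=S(\omega)x+s(\omega)$, where $S$ and $s$ are affine in $\omega$ and $S(\omega)$ is a symmetric matrix. In particular,

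$$
DG(x,\omega)(u,\eta)=S(\omega)u+D\Phi(x)^T\eta. \tag{2}
$$

We decompose the zero set of $G$ according to the rank of $S(\omega)$. Sorting multipliers by this rank is familiar from the analysis of semidefinite programs with generic cost [15]. The manifold $\mathcal L_\Omega$ below is a version of the conormal variety used in [14].

The set of $\omega$ for which the equation $G(\cdot,\omega)=0$ has a solution is semialgebraic. Every semialgebraic set is a finite disjoint union of semialgebraic $C^\infty$ submanifolds [16, Prop. 2.9.10]. Hence this set splits into finitely many such manifolds $\Omega$, called *strata*, on each of which $\operatorname{rank}S(\omega)$ is constant.

Fix a stratum $\Omega$. The pseudoinverse $S(\omega)^+$ and the kernel of $S(\omega)$ vary smoothly on $\Omega$, and the solutions of $G(\cdot,\omega)=0$ form the affine space $-S(\omega)^+s(\omega)+\ker S(\omega)$. Thus

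$$
\mathcal E_\Omega=\{(x,\omega):\ \omega\in\Omega,\ G(x,\omega)=0\}
$$

is a $C^\infty$ submanifold, with

$$
\dim\mathcal E_\Omega=\dim\Omega+\dim\ker S(\omega). \tag{3}
$$

The function $x\mapsto q(x)+\langle\omega,\Phi(x)\rangle$ has gradient $G(\cdot,\omega)$, so it is constant on each of these affine spaces. There is therefore a smooth semialgebraic function $\gamma$ on $\Omega$ such that

$$
q(x)+\langle\omega,\Phi(x)\rangle=\gamma(\omega)\qquad\text{for all }(x,\omega)\in\mathcal E_\Omega. \tag{4}
$$

Writing $T_\omega\Omega$ for the tangent space and $\nabla\gamma(\omega)\in T_\omega\Omega$ for the gradient along $\Omega$, define

$$
\mathcal L_\Omega=\{(y,\omega):\ \omega\in\Omega,\ \ y-\nabla\gamma(\omega)\perp T_\omega\Omega\}.
$$

This is a semialgebraic $C^\infty$ submanifold of dimension exactly $m$, whatever the dimension of $\Omega$.

Every $\eta\in T_\omega\Omega$ lifts to a vector $(u,\eta)$ tangent to $\mathcal E_\Omega$ at $(x,\omega)$. Differentiating (4) along that vector and using $G=0$ gives $\langle\Phi(x),\eta\rangle=\langle\nabla\gamma(\omega),\eta\rangle$. Hence $\pi$ maps $\mathcal E_\Omega$ into $\mathcal L_\Omega$.

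The next lemma is the key step. It turns a regularity condition *inside* one stratum into an estimate valid in *all* directions.

**Lemma 2.1.** *Suppose that $\pi:\mathcal E_\Omega\to\mathcal L_\Omega$ is a submersion at $\bar z=(\bar x,\bar\omega)$. Then there is $C>0$ such that*

$$
\operatorname{dist}(z,\mathcal E_\Omega)\le C\|G(z)\|
$$

*for all $z\in\mathbb R^d\times\mathbb R^m$ near $\bar z$.*

*Proof.* We first show that

$$
\ker DG(\bar z)=T_{\bar z}\mathcal E_\Omega. \tag{5}
$$

The inclusion $\supset$ holds because $G$ vanishes on $\mathcal E_\Omega$.

Let $\nu\perp T_{\bar\omega}\Omega$. The vector $(\nu,0)$ is tangent to $\mathcal L_\Omega$, so it is the image under $D\pi(\bar z)$ of a vector tangent to $\mathcal E_\Omega$. This vector has the form $(w,0)$ and lies in $\ker DG(\bar z)$. By (2),

$$
\nu=D\Phi(\bar x)w,\qquad S(\bar\omega)w=0.
$$

Now let $(u,\eta)\in\ker DG(\bar z)$. By (2) and the symmetry of $S(\bar\omega)$,

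$$
\langle\eta,\nu\rangle=\langle D\Phi(\bar x)^T\eta,w\rangle=-\langle S(\bar\omega)u,w\rangle=-\langle u,S(\bar\omega)w\rangle=0.
$$

As $\nu$ was an arbitrary normal vector, $\eta\in T_{\bar\omega}\Omega$. The projection $(u,\eta)\mapsto\eta$ thus maps $\ker DG(\bar z)$ into $T_{\bar\omega}\Omega$, with kernel $\ker S(\bar\omega)\times\{0\}$. By (3), $\dim\ker DG(\bar z)\le\dim\mathcal E_\Omega$, which proves (5).

By (5) and continuity, there is $c>0$ such that $\|DG(z')v\|\ge c\|v\|$ whenever $z'\in\mathcal E_\Omega$ is near $\bar z$ and $v$ is normal to $\mathcal E_\Omega$ at $z'$. A point $z$ near $\bar z$ has a nearest point $z'$ in $\mathcal E_\Omega$, and $z-z'$ is normal at $z'$. Since

$$
G(z)=DG(z')(z-z')+O(\|z-z'\|^2),
$$

we get $\|G(z)\|\ge\frac c2\|z-z'\|$ for $z$ close enough to $\bar z$. ∎

We now bring in the data. In view of (1), the relevant choice in the next statement is $\beta(y,\omega)=\nabla\ell(y)-\omega$. Another choice is used in the appendix.

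**Proposition 2.1 (Generic error bound).** *Let $\beta:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ be locally Lipschitz. There is a null set $\mathcal N\subset\mathbb R^m$, semialgebraic if $\beta$ is, with the following property.*

*Let $b\notin\mathcal N$, and let $\bar z=(\bar x,\bar\omega)$ satisfy $G(\bar z)=0$ and $\beta(\pi(\bar z))=b$. Then there is $C>0$ such that, for every $z=(x,\omega)$ near $\bar z$ with $\beta(\pi(z))=b$, some $\hat x\in\mathbb R^d$ satisfies*

$$
\|x-\hat x\|\le C\|G(z)\|,\qquad G(\hat x,\bar\omega)=0,\qquad \Phi(\hat x)=\Phi(\bar x),\qquad q(\hat x)=q(\bar x). \tag{6}
$$

*Proof.* For each stratum $\Omega$, let $\beta_\Omega$ be the restriction of $\beta$ to $\mathcal L_\Omega$. It is a locally Lipschitz map between manifolds of the same dimension $m$. Consider three subsets of $\mathcal L_\Omega$:

- $\mathcal B_1$, the set of critical values of $\pi:\mathcal E_\Omega\to\mathcal L_\Omega$;
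- $\mathcal B_2$, the set where $\beta_\Omega$ is not differentiable;
- $\mathcal B_3$, the set where $\beta_\Omega$ has a singular derivative.

The sets $\mathcal B_1$ and $\mathcal B_2$ are null in $\mathcal L_\Omega$, by the theorems of Sard and Rademacher respectively. Their images under the locally Lipschitz map $\beta_\Omega$ are therefore null. The image of $\mathcal B_3$ is null by the area formula.

Let $\mathcal N$ be the union of these images over the finitely many strata. If $\beta$ is semialgebraic, so are all these sets.

Take $b$ and $\bar z$ as in the statement. Let $\Omega$ be the stratum containing $\bar\omega$, and let $\bar p=\pi(\bar z)\in\mathcal L_\Omega$. Since $\beta(\bar p)=b\notin\mathcal N$, the point $\bar p$ lies in none of the three sets. Hence $\pi:\mathcal E_\Omega\to\mathcal L_\Omega$ is a submersion at $\bar z$, and

$$
\|p-\bar p\|\le C_1\|\beta(p)-b\|\qquad\text{for }p\in\mathcal L_\Omega\text{ near }\bar p. \tag{7}
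$$

Let $z$ be near $\bar z$ with $\beta(\pi(z))=b$, and put $\delta=\|G(z)\|$. Lemma 2.1 gives $z'\in\mathcal E_\Omega$ with $\|z-z'\|=O(\delta)$. The map $\beta\circ\pi$ is locally Lipschitz on $\mathbb R^d\times\mathbb R^m$, so $\|\beta(\pi(z'))-b\|=O(\delta)$. By (7), $\|\pi(z')-\bar p\|=O(\delta)$.

A submersion is a linear projection in suitable local coordinates. There is thus $\hat z\in\mathcal E_\Omega$ with $\pi(\hat z)=\bar p$ and $\|z'-\hat z\|=O(\delta)$. Writing $\hat z=(\hat x,\bar\omega)$, we obtain the first three relations in (6). The last one follows from (4), applied to $\hat z$ and to $\bar z$. ∎

### 2.3 The Gradient Inequality

We return to problem (P). Error bounds of the type (6) classically lead to the KL exponent $1/2$; see [6]. We need a version that is uniform on bounded sets and valid on both sides of a critical value.

**Theorem 2.1 (Generic gradient inequality).** *There is a null set $\mathcal N\subset\mathbb R^m$, depending only on $(\Phi,\ell,g)$, such that the following holds for every $b\notin\mathcal N$. For each $R>0$, there are $c>0$ and a nonempty finite set $\mathcal V\subset\mathbb R$ with*

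$$
\|W\|^2\ \ge\ c\,\operatorname{dist}\big(\Psi(X),\mathcal V\big)\qquad\text{whenever }\|X\|\le R\text{ and }W\in\partial\Psi(X). \tag{8}
$$

*If $\ell$ is semialgebraic, then $\mathcal N$ lies in the zero set of a nonzero polynomial.*

Inequality (8) remains true when a value is added to $\mathcal V$. Adding $\Psi(\bar X)$ shows that $\Psi$ has KL exponent $1/2$ at any given point $\bar X$ of its domain.

*Proof.* Fix a piece $\mathcal P$, on which $g$ agrees with a quadratic function $q$. Identify the affine hull of $\mathcal P$ isometrically with $\mathbb R^d$. The restrictions of $\Phi$ and $q$ to it are quadratic. Let $\psi$ be the restriction of $f+q$, and apply Proposition 2.1 with $\beta(y,\omega)=\nabla\ell(y)-\omega$.

Let $\mathcal N$ be the union of the resulting null sets over all pieces. A null semialgebraic set has dimension less than $m$, so it lies in the zero set of a nonzero polynomial. This gives the last assertion.

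Let $b\notin\mathcal N$. We claim that every $\bar x\in\mathbb R^d$ has a neighborhood on which

$$
|\psi(x)-\psi(\bar x)|\le C\|\nabla\psi(x)\|^2 \tag{9}
$$

for some $C$. If $\nabla\psi(\bar x)\ne0$, this follows from continuity.

Otherwise, put $z(x)=(x,\nabla\ell(\Phi(x))-b)$. This map is continuous, and it satisfies $\beta(\pi(z(x)))=b$ and $G(z(x))=\nabla\psi(x)$. Let $\hat x$ be given by Proposition 2.1 for $\bar z=z(\bar x)$ and $z=z(x)$. By (1) and (6), $\nabla\psi(\hat x)=0$ and $\psi(\hat x)=\psi(\bar x)$. Since $\nabla\psi$ is locally Lipschitz,

$$
|\psi(x)-\psi(\bar x)|=|\psi(x)-\psi(\hat x)|=O(\|x-\hat x\|^2)=O(\|\nabla\psi(x)\|^2),
$$

which proves (9).

For each piece, the part of its affine hull in the ball $\|X\|\le R+1$ is compact. Cover it by finitely many of these neighborhoods. Let $\mathcal V$ be a nonempty finite set containing all the corresponding values $\psi(\bar x)$, and let $1/c$ exceed all the corresponding constants.

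Now let $X\in\mathcal P$ with $\|X\|\le R+1$, and let $W$ be a Fréchet subgradient of $\Psi$ at $X$. The piece $\mathcal P$ is open in its affine hull, and $\Psi=\psi$ on $\mathcal P$. Hence the orthogonal projection of $W$ onto the direction of $\mathcal P$ is $\nabla\psi(X)$, and

$$
\|W\|^2\ge\|\nabla\psi(X)\|^2\ge c\operatorname{dist}(\Psi(X),\mathcal V).
$$

Passing to the limit in the definition of $\partial\Psi$ gives (8). ∎

The proof treats each piece separately, which is why strict complementarity plays no role. Because (8) also holds below a critical value, it rules out flat saddle points.

**Corollary 2.1 (No flat saddle points).** *Let $b\notin\mathcal N$. A point $\bar X\in\operatorname{dom}g$ is a local minimizer of $\Psi$ if and only if*

$$
\liminf_{X\to\bar X}\ \frac{\Psi(X)-\Psi(\bar X)}{\|X-\bar X\|^2}\ \ge\ 0. \tag{10}
$$

*In particular, if $g\equiv0$ and $\ell$ is $C^2$, every point with $\nabla f=0$ and $\nabla^2f\succeq0$ is a local minimizer.*

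*Proof.* Necessity is clear. Assume (10), and normalize so that $\Psi(\bar X)=0$. Apply Theorem 2.1 with $R=\|\bar X\|+1$, add $0$ to $\mathcal V$, and set $\mu=c/4$.

Choose $\delta\in(0,1)$ so small that $\Psi(X)\ge-\frac\mu4\|X-\bar X\|^2$ on the closed ball $\mathcal K$ of radius $\delta$ around $\bar X$. Decreasing $\delta$ if needed, we also have $\operatorname{dist}(t,\mathcal V)=|t|$ for $|t|\le\mu\delta^2/4$.

Suppose that $\Psi(X_0)<0$ for some $X_0$ with $\|X_0-\bar X\|\le\delta/2$. Let $Y$ minimize $\Psi+\mu\|\cdot-X_0\|^2$ over $\mathcal K$. Then

$$
\Psi(Y)+\mu\|Y-X_0\|^2<0.
$$

The minimized function is nonnegative on the boundary of $\mathcal K$. So $Y$ is an interior point, and $2\mu(X_0-Y)\in\partial\Psi(Y)$. Since $-\mu\delta^2/4\le\Psi(Y)<0$, inequality (8) gives $4\mu^2\|Y-X_0\|^2\ge-4\mu\Psi(Y)$. This contradicts the previous display. ∎

## 3 Linear Rates for Quartic Low-Rank Minimization

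Let $h$ be a $C^2$ kernel on $\mathbb R^{n\times r}$ that is $\sigma$-strongly convex, with Bregman distance

$$
D_h(X,Y)=h(X)-h(Y)-\langle\nabla h(Y),X-Y\rangle .
$$

The norm kernel $h_N(X)=\frac\alpha4\|X\|^4+\frac\sigma2\|X\|^2$ and the Gram kernel of [1] are both admissible. The Bregman iteration map is

$$
T_\lambda(X)=\operatorname*{argmin}_U\Big\{g(U)+\langle\nabla f(X),U-X\rangle+\tfrac1\lambda D_h(U,X)\Big\}.
$$

If $g$ is convex, we set $\theta=1$, and the scheme below is that of [1]. If $g$ is not convex, we assume that it is bounded below and we fix $\theta\in(0,1)$. In both cases $T_\lambda(X)$ is nonempty.

> **Algorithm 1 (Dyn-NoLips).**
>
> **Input:** a kernel $h$, bounds $0<\lambda_{\min}\le\lambda_{\max}$, and $X^0\in\operatorname{dom}g$.
>
> For $k=1,2,\dots$, choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and $X^k\in T_{\lambda_k}(X^{k-1})$ such that
>
> $$f(X^k)\le f(X^{k-1})+\langle\nabla f(X^{k-1}),X^k-X^{k-1}\rangle+\frac{\theta}{\lambda_k}D_h(X^k,X^{k-1}). \tag{11}$$

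**Step size choice.** When $Lh-f$ is convex, as shown in [1] for the quartic kernels, condition (11) holds for every $\lambda_k\le\theta/L$. The constant step size and the doubling–halving search of [1] then both produce steps bounded away from zero. Our result does not depend on which rule is used.

**Convergence at a linear rate.** We can now state the main result.

**Theorem 3.1 (Convergence results).** *Let $\mathcal N$ be the null set of Theorem 2.1, and let $b\notin\mathcal N$.*

1. *For every run of Algorithm 1, the sequence $\Psi(X^k)$ is nonincreasing. Either $\|X^k\|\to\infty$, or there are a critical point $X^*$ and constants $C>0$, $\tau\in(0,1)$ such that*
$$
\|X^k-X^*\|\le C\tau^k,\qquad 0\le\Psi(X^k)-\Psi(X^*)\le C\tau^{2k}\qquad\text{for all }k.
$$

2. *For every $R>0$, there is a constant $C_R$ with the following property. For every run contained in the ball $\|X\|\le R$ and every $\varepsilon\in(0,\frac12]$, all iterates $X^k$ with $k\ge1$ are $\varepsilon$-critical, except at most*
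$$
C_R\log(1/\varepsilon)
$$
*of them. The constant $C_R$ depends neither on $X^0$ nor on the choice of the steps in $[\lambda_{\min},\lambda_{\max}]$.*

*In particular, if $\Psi$ is coercive, every run converges linearly, and the bound in part 2 is uniform over bounded sets of starting points.*

The passage from a KL inequality to a rate in part 1 follows the classical pattern of [5, 4].

*Proof.* Write $\Psi_k=\Psi(X^k)$, $\Delta_k=X^k-X^{k-1}$ and $\rho_k=\operatorname{dist}(0,\partial\Psi(X^k))$.

*Basic estimates.* By optimality of $X^k$, the matrix

$$
Z^k=-\nabla f(X^{k-1})-\tfrac1{\lambda_k}\big(\nabla h(X^k)-\nabla h(X^{k-1})\big)
$$

is a Fréchet subgradient of $g$ at $X^k$. If $g$ is convex, then $g(X^k)\le g(X^{k-1})+\langle Z^k,\Delta_k\rangle$. Adding (11) gives, as in [1],

$$
\Psi_{k-1}-\Psi_k\ge\tfrac1{\lambda_k}D_h(X^{k-1},X^k).
$$

If $g$ is not convex, we compare $U=X^k$ with $U=X^{k-1}$ in the definition of $T_{\lambda_k}$ and add (11). This gives

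$$
\Psi_{k-1}-\Psi_k\ge\tfrac{1-\theta}{\lambda_k}D_h(X^k,X^{k-1}).
$$

In both cases there is $\kappa_1>0$, depending only on $\sigma$, $\theta$ and $\lambda_{\max}$, such that

$$
\Psi_{k-1}-\Psi_k\ge\kappa_1\|\Delta_k\|^2. \tag{12}
$$

Next, $\nabla f(X^k)+Z^k\in\partial\Psi(X^k)$. The maps $\nabla f$ and $\nabla h$ are Lipschitz on the ball of radius $R$, and $\lambda_k\ge\lambda_{\min}$. So $\rho_k$ is at most a constant times $\|\Delta_k\|$ when $X^{k-1}$ and $X^k$ lie in that ball. Together with (12) and (8), this gives $\kappa_2>0$, independent of the run, such that

$$
\Psi_{k-1}-\Psi_k\ \ge\ \kappa_2\,\rho_k^2\ \ge\ \kappa_2c\,\operatorname{dist}(\Psi_k,\mathcal V)\qquad\text{if }\|X^{k-1}\|,\|X^k\|\le R. \tag{13}
$$

*Part 1.* Suppose that $\|X^k\|\not\to\infty$, and choose $R$ such that $\|X^k\|\le R-1$ for infinitely many $k$. Since $\Psi$ is bounded below on bounded sets, $\Psi_k$ decreases to a finite limit $\Psi_\infty$.

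Add $\Psi_\infty$ to $\mathcal V$, and put $e_k=\Psi_k-\Psi_\infty$ and $\tau=(1+\kappa_2c)^{-1/2}$. Choose $k_0$ such that

$$
\|X^{k_0}\|\le R-1,\qquad \sqrt{e_{k_0}/\kappa_1}\le1-\tau,\qquad \operatorname{dist}(\Psi_k,\mathcal V)=e_k\ \text{ for all }k\ge k_0.
$$

We show by induction that, for $k\ge k_0$,

$$
\|X^k\|\le R,\qquad e_k\le\tau^{2(k-k_0)}e_{k_0}. \tag{14}
$$

Assume that this holds up to $k-1$. For $k_0<j\le k$, inequality (12) gives

$$
\|\Delta_j\|\le\sqrt{e_{j-1}/\kappa_1}\le(1-\tau)\,\tau^{j-1-k_0}.
$$

Summing over $j$ yields $\|X^k-X^{k_0}\|\le1$, so $\|X^k\|\le R$. Then (13) gives $e_{k-1}-e_k\ge\kappa_2c\,e_k$, that is, $e_k\le\tau^2e_{k-1}$. This proves (14).

The bound on $\|\Delta_j\|$ now holds for all $j>k_0$. Hence $X^k$ converges to some $X^*$, with $\|X^k-X^*\|=O(\tau^k)$. Comparing $U=X^k$ with $U=X^*$ in the definition of $T_{\lambda_k}$ gives

$$
g(X^k)\le g(X^*)+\langle\nabla f(X^{k-1}),X^*-X^k\rangle+\tfrac1{\lambda_{\min}}D_h(X^*,X^{k-1}).
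$$

With lower semicontinuity, this shows that $g(X^k)\to g(X^*)$, so $\Psi_\infty=\Psi(X^*)$. Finally, $\rho_k\to0$ by (13), and therefore $0\in\partial\Psi(X^*)$.

*Part 2.* Let $w(t)=\operatorname{dist}(t,\mathcal V)+\varepsilon^2$. If $\rho_k>\varepsilon$, then (13) gives

$$
\Psi_{k-1}-\Psi_k\ge\kappa\,w(\Psi_k),\qquad \kappa=\tfrac12\kappa_2\min(c,1).
$$

Since $w$ is $1$-Lipschitz, every such index satisfies

$$
\int_{\Psi_k}^{\Psi_{k-1}}\frac{dt}{w(t)}\ \ge\ \int_0^{\kappa w(\Psi_k)}\frac{ds}{w(\Psi_k)+s}\ =\ \log(1+\kappa).
$$

By Assumption 2.1(c), $\Psi$ is bounded on bounded subsets of $\operatorname{dom}g$. So there is an interval $I$ of finite length $|I|$, independent of the run, that contains $\mathcal V$ and all the values $\Psi_k$. The intervals $(\Psi_k,\Psi_{k-1})$ are disjoint, and

$$
\int_I\frac{dt}{w(t)}\ \le\ \sum_{v\in\mathcal V}\int_I\frac{dt}{|t-v|+\varepsilon^2}\ \le\ 2\,|\mathcal V|\log\Big(1+\frac{|I|}{\varepsilon^2}\Big).
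$$

The number of indices with $\rho_k>\varepsilon$ is thus at most $2|\mathcal V|\log(1+|I|/\varepsilon^2)/\log(1+\kappa)$. This proves part 2.

If $\Psi$ is coercive, all runs started in a given bounded subset of $\operatorname{dom}g$ remain in one bounded sublevel set. This gives the last assertion. ∎

**Convergence to local minimizers.** Suppose that $g\equiv0$, that $\ell$ is $C^2$, that $f$ is coercive, and that $L\nabla^2h\pm\nabla^2f\succeq0$. Li, Zhu, Tang and Wakin [17, Th. 1.8] proved that if $f$ also has the KL property, then the method with a constant step $\lambda<1/L$ converges, from almost every starting point, to a point where $\nabla f=0$ and $\nabla^2f\succeq0$.

For $b\notin\mathcal N$, the KL property is automatic by Theorem 2.1. Corollary 2.1 and Theorem 3.1 then strengthen their conclusion to linear convergence to a local minimizer.

**Sharpness.** None of the three restrictions in Theorem 3.1, on the data, on $\Phi$ and on $g$, can simply be dropped.

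**Proposition 3.1 (Sharpness).** *Let $\ell(y)=y^2/2$ and $h=h_N$. In each case below, some run of Algorithm 1 converges, but not linearly.*

(a) *Exceptional data: $n=r=1$, $\Phi(x)=x^2$, $g\equiv0$ and $b=0$.*

(b) *A cubic map: $n=r=1$, $\Phi(x)=x^3$, $g\equiv0$ and any $b\in\mathbb R$.*

(c) *A convex polynomial penalty: $n=1$, $r=2$, $\Phi(X)=XX^T$, $g(x_1,x_2)=x_2^4$ and any $b>0$.*

*Proof.* We use a constant step $\lambda$, small enough for (11) to hold near the limit point. It suffices to find a coordinate $t_k\to0$ with $t_k\neq0$ and $t_k/t_{k-1}\to1$, because then $|t_k|^{1/k}\to1$.

In case (b), we may assume $b\le0$ by symmetry. In cases (a) and (b), we then have $0<f'(x)=O(x^2)$ for small $x>0$. The iteration is $h'(x^k)=h'(x^{k-1})-\lambda f'(x^{k-1})$, with $h'(x)=\sigma x+\alpha x^3$. From a small $x^0>0$, the iterates stay positive and decrease to $0$, and $x^k/x^{k-1}\to1$.

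In case (c), $\Psi(X)=\frac12(\|X\|^2-b)^2+x_2^4$ up to a constant. This function is coercive. Its minimizers are $\pm X^*$, where $X^*=(\sqrt b,0)$, and they are isolated critical points. By monotonicity and (12), a run started close enough to $X^*$ stays near $X^*$. It converges to $X^*$ by [1, Th. 3.1]. The second coordinate satisfies

$$
\big(\alpha\|X^k\|^2+\sigma+4\lambda(x_2^k)^2\big)\,x_2^k=\big(\alpha\|X^{k-1}\|^2+\sigma-2\lambda(\|X^{k-1}\|^2-b)\big)\,x_2^{k-1}.
$$

Both factors are positive and tend to $\alpha b+\sigma$. If $x_2^0\ne0$, it follows that $x_2^k\neq0$ and $x_2^k/x_2^{k-1}\to1$. ∎

## 4 Applications

We now specialize Theorem 3.1 to the two problems treated in [1]. Both have a quadratic loss, so the exceptional data lie on an algebraic hypersurface.

### 4.1 Symmetric Nonnegative Matrix Factorization

Given a symmetric matrix $M\in\mathbb R^{n\times n}$, the problem is

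$$
\min\ \tfrac12\|M-XX^T\|^2\quad\text{subject to }X\ge0. \tag{SymNMF}
$$

The usual nondegeneracy conditions fail here on open sets of data. For instance, let $n=r=2$, and let $M$ be positive definite with positive entries. Its Cholesky factor is a global minimizer with a zero entry and a zero gradient, so strict complementarity fails. Small rotations in one direction give other minimizers, so it is not isolated.

**Corollary 4.1.** *For all $n$ and $r$, there is a nonzero polynomial $P$ on the symmetric matrices such that the following holds whenever $P(M)\ne0$. Algorithm 1 applied to (SymNMF) converges linearly to a critical point from every $X^0\ge0$. It reaches an $\varepsilon$-critical point in $O(\log(1/\varepsilon))$ iterations, uniformly over bounded sets of starting points.*

*Proof.* Take $\Phi(X)=XX^T$, $\ell=\frac12\|\cdot\|^2$ and $b=M$, and let $g$ be the indicator function of the nonnegative orthant. The pieces are the sets of nonnegative matrices with a given support. The objective is coercive, because $\|XX^T\|\ge\|X\|^2/\sqrt r$. Theorems 2.1 and 3.1 apply. ∎

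The same proof allows an additional $\ell_1$ or $\ell_0$ penalty. With $\Phi(U,V)=UV^T$, Theorem 2.1 also shows that asymmetric nonnegative factorization has KL exponent $1/2$ at every point, for almost every data matrix. This is a property of the objective, so it can be used with other descent methods as well.

### 4.2 Euclidean Distance Matrix Completion

Let $\mathcal I$ be the edge set of a graph on $n$ vertices, and let $d_{ij}$ be measured squared distances. Writing $X_i$ for the rows of $X$, the problem is

$$
\min\ f(X)=\tfrac12\sum_{\{i,j\}\in\mathcal I}\big(\|X_i-X_j\|^2-d_{ij}\big)^2. \tag{EDMC}
$$

This objective is invariant under translations. It is therefore not coercive, and [1, Th. 3.1] does not apply to it as stated. The next result requires no rigidity or connectivity of the graph.

**Corollary 4.2.** *For every graph and every $r$, there is a nonzero polynomial $P$ on $\mathbb R^{\mathcal I}$ such that the following holds whenever $P(d)\ne0$. Algorithm 1 applied to (EDMC) converges linearly to a critical point from every $X^0$. It reaches an $\varepsilon$-critical point in $O(\log(1/\varepsilon))$ iterations, uniformly over bounded sets of starting points.*

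*Proof.* Take $\Phi(X)=(\|X_i-X_j\|^2)_{\{i,j\}\in\mathcal I}$, $\ell=\frac12\|\cdot\|^2$, $b=d$ and $g\equiv0$. By Theorems 2.1 and 3.1, it suffices to bound the iterates in terms of $\|X^0\|$.

Let $\mathcal S$ be the subspace of matrices with $X_i=X_j$ on every edge. Write $X^k=A^k+B^k$, with $A^k\in\mathcal S$ and $B^k\in\mathcal S^\perp$. The function $f$ is invariant under translations by $\mathcal S$. It is coercive on $\mathcal S^\perp$, where $\sum_{\mathcal I}\|X_i-X_j\|^2$ is positive definite. Since $f(B^k)\le f(X^0)$, the sequence $B^k$ is bounded in terms of $\|X^0\|$.

By invariance, $\nabla f$ is orthogonal to $\mathcal S$. The iteration $\nabla h(X^k)=\nabla h(X^{k-1})-\lambda_k\nabla f(X^{k-1})$ thus preserves the projection of $\nabla h(X^k)$ onto $\mathcal S$. Strong convexity gives

$$
\sigma\|A^k\|^2\le\langle\nabla h(X^k)-\nabla h(B^k),A^k\rangle=\langle\nabla h(X^0)-\nabla h(B^k),A^k\rangle .
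$$

Hence $\|A^k\|\le\|\nabla h(X^0)-\nabla h(B^k)\|/\sigma$, which is the required bound. ∎

Both corollaries hold with probability one when the data carry noise with a density, however small. They give no guarantee for data confined to a null set, such as exactly sparse similarity matrices or noiseless redundant distances.

## 5 Conclusion

For almost all data, Dyn-NoLips converges linearly on low-rank problems with piecewise quadratic penalties, unless its iterates escape to infinity. No assumption is made on the rank, on the measurements or on the limit point, and the loss need not be semialgebraic. The reason is that the factorization is quadratic, so its Lagrange system is linear in the factor. It remains open to bound the rate explicitly in terms of the noise level, and to treat data that are generic only within a fixed sparsity pattern.

## Appendix A: Quadratic Constraints

The results extend to constraints such as bounds on the norms of the rows of $X$, provided that the bounds are counted as data.

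**Proposition A.1.** *Let $\Gamma:\mathbb R^{n\times r}\to\mathbb R^p$ be quadratic, and let $g_a$ be the sum of $g$ and the indicator function of $\{X:\Gamma(X)\le a\}$. For almost every $(a,b)$ such that $g_a$ is proper, inequality (8) and the conclusions of Theorem 3.1 hold with $g_a$ in place of $g$.*

*Proof.* Fix a piece $\mathcal P$, with affine hull $\mathbb R^d$ and function $\psi$ as in the proof of Theorem 2.1. Fix also a set $J\subset\{1,\dots,p\}$. By Sard's theorem, for almost every $a$, the vector $a_J$ is a regular value of $\Gamma_J$ on $\mathbb R^d$. Then $\mathcal M=\{x:\Gamma_J(x)=a_J\}$ is a closed submanifold.

Apply Proposition 2.1 to the quadratic map $(\Phi,\Gamma_J)$, with multipliers $(\omega,\nu)$ and

$$
\beta\big((y,y'),(\omega,\nu)\big)=(\nabla\ell(y)-\omega,\ y').
$$

For almost every $(a,b)$, the value $(b,a_J)$ avoids the resulting null set, for each of the finitely many pairs $(\mathcal P,J)$.

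For $x\in\mathcal M$, let $\omega(x)=\nabla\ell(\Phi(x))-b$, and let $\nu(x)$ minimize $\|\nabla\psi(x)+D\Gamma_J(x)^T\nu\|$. Both depend continuously on $x$. At the point $(x,\omega(x),\nu(x))$, the map $\beta\circ\pi$ equals $(b,a_J)$, and $G$ equals the gradient $\nabla_{\mathcal M}\psi(x)$ along $\mathcal M$.

Suppose that $\nabla_{\mathcal M}\psi(\bar x)=0$, and let $x\in\mathcal M$ be near $\bar x$. By (6), there is $\hat x\in\mathcal M$ with $\|x-\hat x\|\le C\|\nabla_{\mathcal M}\psi(x)\|$ and $\psi(\hat x)=\psi(\bar x)$. Moreover, $\hat x$ is a critical point in $\mathbb R^d$ of the function $\psi+\langle\nu(\bar x),\Gamma_J-a_J\rangle$. This function has a locally Lipschitz gradient and equals $\psi$ on $\mathcal M$. Hence (9) holds on $\mathcal M$ near $\bar x$, with $\nabla_{\mathcal M}\psi$ in place of $\nabla\psi$. Near the other points of $\mathcal M$, it holds by continuity.

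If $X\in\mathcal P$ is feasible with active set $J$, then $\Psi=\psi$ near $X$ in $\mathcal M$. Every Fréchet subgradient at $X$ therefore has norm at least $\|\nabla_{\mathcal M}\psi(X)\|$. The covering argument of Theorem 2.1 now gives (8).

Apart from (8), the proof of Theorem 3.1 used Assumption 2.1(c) only through two facts: the penalty is lower semicontinuous, and it is bounded on bounded subsets of its domain. Both hold for $g_a$. ∎
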